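# RANDOMIZED DIVING ATTAINS THE APPROXIMATION THRESHOLD FOR METRIC AND RELAXED METRIC FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming algorithms for uncapacitated facility location use the distances to coordinate their random choices, classically by clustering. We ask what happens if one solves the linear program again instead. *Randomized diving* opens one facility, chosen with probability proportional to its value in an optimal fractional solution, makes that facility free, and repeats. We prove that on metric instances its worst-case ratio, in expectation, is exactly $1.463\ldots$, which is best possible unless $P=NP$. Opening the facility of largest value instead gives a worst-case ratio of exactly 3.

More generally, suppose that the triangle inequality holds up to a factor $\tau\ge1$. The same algorithm, which does not know $\tau$, then has ratio $\gamma_\tau$, the root of $\gamma=1+(3\tau-1)e^{-\gamma}$. This matches the known hardness bound for every $\tau$. To our knowledge, matching algorithms were known only for $\tau=1$ and for $\tau\ge2.620\ldots$. We also obtain the ratio $\gamma_\tau$ deterministically from a single linear program.

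**Key words.** Facility location, approximation algorithms, randomized rounding, diving heuristics

## 1. Introduction.

An instance of the *uncapacitated facility location problem* consists of nonempty finite sets $\mathcal F$ of facilities and $\mathcal D$ of clients, opening costs $f_i\ge0$, and service costs $c_{ij}\ge0$. Every client has unit demand. For $S\subseteq\mathcal F$ let $d_j(S)=\min_{i\in S}c_{ij}$, with $d_j(\varnothing)=\infty$. We seek a set $S$ minimizing $\sum_{i\in S}f_i+\sum_jd_j(S)$. For $\tau\ge1$, the instance is *$\tau$-relaxed* if

$$c_{ij}\le\tau\,(c_{ik}+c_{i'k}+c_{i'j})\qquad\text{for all } i,i'\in\mathcal F,\ j,k\in\mathcal D. \tag{1.1}$$

The 1-relaxed instances are the *metric* ones, and squares of metric distances are 3-relaxed. Let $\gamma_\tau$ be the unique root of $\gamma=1+(3\tau-1)e^{-\gamma}$. Thus $\gamma_1\approx1.463$, $\gamma_2\approx1.815$ and $\gamma_3\approx2.040$.

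We first recall what is known. For metric instances, Shmoys, Tardos & Aardal [STA97] obtained a constant ratio, and Chudak & Shmoys [CS03] obtained $1+2/e$. A line of work that includes [JMM+03, BA10] led to the ratio 1.488 of Li [Li13]. Guha & Khuller [GK99], with an observation of Sviridenko, showed that a ratio below $\gamma_1$ implies $P=NP$.

This gap was closed in 2026. The $k$-median algorithm of OpenAI [Ope26], which builds on the iterative rounding of Byrka et al. [BGH+26a], yields the ratio $\gamma_1+\epsilon$, as observed in [BGH+26b]. Hajiaghayi, Mahdian & Mirrokni [HMM26] then obtained $\gamma_1-\Omega(|\mathcal F|^{-1/2})$. After each opening, their rounding lowers the fractional values of nearby facilities by a carefully designed function of the distance. It is followed by an augmentation step.

For $\tau$-relaxed instances, Fernandes, Meira, Miyazawa & Pedrosa [FMMP15] proved that a ratio below $\gamma_\tau$ implies $P=NP$. They also showed that a scaled version of the Chudak–Shmoys algorithm attains $\gamma_\tau$ when $\tau\ge2.620\ldots$. We know of no matching algorithm for the values of $\tau$ in between.

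We use the relaxation of Balinski [Bal65]:

$$(\mathsf P)\qquad\text{Minimize }\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i .$$

Its optimal value is $\mathsf{LP}^*$. The two sums in the objective are the *facility cost* and the *service cost* of a solution.

Chudak & Shmoys arrive at their algorithm by repairing a naive one. If each facility is opened independently with probability $y_i$, a client may be left far from every open facility. They therefore form clusters and force an opening in each. There is another possible repair, which needs no geometry: open one facility, and let the linear program work out what is still needed. Let $\mathsf P(S)$ be $\mathsf P$ with $f_i$ replaced by 0 for all $i\in S$, and consider Table 1.1.

| | |
|---|---|
| 1. | $S\leftarrow\varnothing$ |
| 2. | find any optimal solution $(x,y)$ of $\mathsf P(S)$ |
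| 3. | if $y_i=0$ for all $i\notin S$, return $S$ |
| 4. | choose $i\notin S$ with $y_i>0$, add it to $S$, and go to line 2 |

TABLE 1.1. *Diving.*

Procedures of this kind are standard in integer programming solvers, where they are called *diving* heuristics [Ber06]. A *rule* is a way of making the choice in line 4. RANDOMIZED DIVING chooses $i\notin S$ with probability proportional to $y_i$. This is the scheme that Byrka, Grandoni, Rothvoß & Sanità [BGRS13] used for Steiner trees. For facility location we know of no earlier guarantee for diving under any rule. How much is lost by giving up clustering in this way? Our main result is that, in the worst case, nothing is lost.

THEOREM 1.1. *Let $\tau\ge1$, and consider a $\tau$-relaxed instance. For every feasible solution of $\mathsf P$, with facility cost $\overline F$ and service cost $\overline C$, and for every $\gamma\ge\gamma_\tau$, the expected cost of* RANDOMIZED DIVING *is at most*

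$$\gamma\,\overline F+\bigl(1+(3\tau-1)e^{-\gamma}\bigr)\,\overline C .$$

*In particular, it is at most $\gamma_\tau\mathsf{LP}^*$.*

The algorithm has no parameters, so it meets these bounds for all $\tau$ and $\gamma$ at once. For $\tau=1$ the ratio is not new; the new fact is that a general-purpose heuristic attains it. For $1<\tau<2.620\ldots$ the ratio also improves on the best guarantee we know of. The proof does not use the analysis of [Ope26, HMM26].

The *worst-case ratio* of a rule is the supremum of its expected cost divided by the optimal integer cost. The next theorem shows that the rule matters.

THEOREM 1.2. (a) *For every $\tau\ge1$, every rule has worst-case ratio at least $\gamma_\tau$ on $\tau$-relaxed instances.*

(b) *On metric instances every rule has cost at most $3\,\mathsf{LP}^*$, and the rule that chooses a largest $y_i$ has worst-case ratio exactly 3.*

THEOREM 1.3. *There is a deterministic polynomial-time algorithm that, for every $\tau\ge1$ and every $\tau$-relaxed instance with rational data, solves $\mathsf P$ once and returns a solution of cost at most $\gamma_\tau\mathsf{LP}^*$.*

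The difficulty in analyzing diving is that consecutive optimal solutions need not resemble each other, so we make no attempt to follow them. We split one fixed fractional solution into stars and let each star distribute a budget among its clients. Any fractional solution whose cost is at most the total budget is paid for, in expectation, by the budget that the next opening releases. What remains is a deterministic game played on a single star.

Accounting by stars and client budgets comes from Jain et al. [JMM+03]; see [BCF+26] for greedy algorithms with more general bids. Here the budgets exist only in the analysis, so every star can tailor them to its own distances.

## 2. A Simple Bound for Every Rule.

In this section we prove Theorem 1.2(b) and introduce the stars used later. Write $a^+=\max\{a,0\}$. A *star* $A=(i_A,J_A)$ is a facility together with a nonempty set of clients. Put $f_A=f_{i_A}$ and $c(A)=\sum_{j\in J_A}c_{i_Aj}$.

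FACT 1. *Given a feasible solution $(\overline x,\overline y)$ of $\mathsf P$ with costs $\overline F$ and $\overline C$, we can find at most $|\mathcal F||\mathcal D|$ stars, with weights $z_A>0$, such that*

$$\sum_{A:\,j\in J_A}z_A=1\quad(j\in\mathcal D),\qquad\sum_Az_Af_A\le\overline F,\qquad\sum_Az_Ac(A)=\overline C .$$

To see this, let $\xi_1<\xi_2<\cdots$ be the positive values among the $\overline x_{ij}$ for a fixed $i$, and let $\xi_0=0$. Give the star $(i,\{j:\overline x_{ij}\ge\xi_r\})$ the weight $\xi_r-\xi_{r-1}$. This is the passage to a *complete* solution in [CS03].

The dual of $\mathsf P(S)$ maximizes $\sum_jv_j$ subject to

$$\sum_j(v_j-c_{ij})^+\le f_i\quad(i\notin S),\qquad\sum_j(v_j-c_{ij})^+\le0\quad(i\in S). \tag{2.1}$$

In particular $v_j\le d_j(S)$. For optimal primal and dual solutions, complementary slackness says three things. If $y_i>0$, then the constraint of $i$ is tight. If $x_{ij}>0$, then $v_j\ge c_{ij}$. If $v_j>c_{ij}$, then $x_{ij}=y_i$.

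LEMMA 2.1. *In a metric instance, the dual of $\mathsf P(S)$ has an optimal solution with $v_j\le v_k+c_{ij}+c_{ik}$ for all $i,j,k$.*

*Proof.* Take an optimal solution minimizing $\sum_jv_j^2$, and suppose that $\delta=v_j-v_k-c_{ij}-c_{ik}>0$. By (1.1), $v_j-c_{i'j}\ge v_k-c_{i'k}+\delta$ for every facility $i'$. Move $\delta/2$ from $v_j$ to $v_k$. By convexity, no left-hand side in (2.1) increases. The objective is unchanged and $\sum_jv_j^2$ decreases, a contradiction. ◻

LEMMA 2.2. *In a metric instance, every rule has cost at most $\overline F+3\overline C$ for every feasible solution of $\mathsf P$.*

*Proof.* In each iteration take $v$ as in Lemma 2.1. When $i$ is opened, let each client $j$ pay $(v_j-c_{ij})^+$. These payments add up to $f_i$.

Let $\alpha_j$ be the value of $v_j$ at the first positive payment of $j$. Each later payment of $j$ is at most the accompanying decrease of $d_j(S)$. Hence the payments of $j$ and its final service cost add up to at most $\alpha_j$. If $j$ never pays, let $\alpha_j$ be its dual value in the last iteration. In that iteration the optimal value is $\sum_jd_j(S)$, so $\alpha_j=d_j(S)$. Thus the total cost is at most $\sum_j\alpha_j$.

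Fix a star $A=(i,J)$ and $j\in J$. Averaging Lemma 2.1 over $k\in J$ and using (2.1), we get $v_j\le c_{ij}+(f_A+2c(A))/|J|$ in every iteration. Therefore $\sum_{j\in J}\alpha_j\le f_A+3c(A)$, and Fact 1 completes the proof. ◻

LEMMA 2.3. *On metric instances, the rule that chooses a largest $y_i$ has worst-case ratio at least 3.*

*Proof.* Fix $1<\beta<2$ and $N\ge6$. The clients are the pairs $(k,r)$ with $1\le k\le N$ and $r\in\mathbb Z_N$. Those with first coordinate $k$ form *group $k$*. There are two kinds of facilities.

- Facility $a_k$ costs $\beta N$ and is adjacent to all of group $k$.
- Facility $b_{kr}$ costs $\beta(N-3)+4(N-k)$. It is adjacent to $(k,r')$ if $r'\notin\{r,r+1,r+2\}$, and to $(k',r')$ if $k'>k$ and $r'\ne r$.

Adjacent pairs have service cost 1 and all other pairs have service cost 3, so the instance is metric. Opening $b_{10}$ and $b_{13}$ gives a solution of cost at most $N^2+12N$.

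Suppose that $S=\{a_1,\dots,a_{k-1}\}$ with $k<N$. Set $v_j=1$ on the groups before $k$, $v_j=1+\beta$ on group $k$, and $v_j=1+4/(N-1)$ on the later groups. The constraints of $a_k$ and of all the $b_{kr}$ are tight. Those of the $b_{k'r}$ with $k'<k$ are strict, since $2\beta<4$. Those of $a_{k'}$ and $b_{k'r}$ with $k'>k$ are strict, since $4/(N-1)<\beta$.

Set $y(b_{kr})=1/(N-1)$ for all $r$ and $y(a_k)=2/(N-1)$, and serve the earlier groups from $S$. This primal solution is complementary to $v$, so $v$ is optimal.

Now take any optimal primal solution. Outside $S$ it uses only $a_k$ and the $b_{kr}$. Each client in groups $k,\dots,N$ has $1<v_j<3$, so the values of its adjacent facilities add up to exactly 1. Group $N$ then forces $y(b_{kr})=1/(N-1)$, and group $k$ forces $y(a_k)=2/(N-1)$. Thus the rule opens $a_k$.

By induction the rule opens $a_1,\dots,a_{N-1}$, and so it pays at least $N^2+\beta N(N-1)$. Let $N\to\infty$ and then $\beta\to2$. ◻

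## 3. The Randomized Rule.

We reduce Theorem 1.1 to the following game, which involves neither probability nor linear programming.

DEFINITION 3.1. *The* filling game *has parameters $\tau\ge1$, $f\ge0$, and $c_j\ge0$ for $j$ in a nonempty finite set $J$ of* columns. *A vector of* heights *$h\in[0,\infty)^J$ is* admissible *if*

$$h_j\le\tau(h_k+2c_k)+(\tau-1)c_j\qquad\text{for all }j,k\in J. \tag{3.1}$$

*Initially $h^0_j=\infty$ for all $j$. In round $\ell=0,1,\dots$, the player chooses amounts of* water *$0\le w^\ell_j\le h^\ell_j$ with $\sum_jw^\ell_j=\min\{f,\sum_jh^\ell_j\}$. The adversary then chooses admissible heights $h^{\ell+1}\le h^\ell$, and the player* loses *$(w^\ell_j-h^{\ell+1}_j)^+$ in each column $j$. The adversary must end the game after finitely many rounds by choosing the zero vector.*

Water may be moved freely between rounds. Note that the loss of column $j$ in round $\ell$ is at most $h^\ell_j-h^{\ell+1}_j$. The following lemma is proved in Section 6.

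LEMMA 3.2. *For every $\gamma\ge\gamma_\tau$, the player has a deterministic strategy with total loss at most $\gamma f+(3\tau-1)e^{-\gamma}\sum_jc_j$. If $\gamma=\gamma_\tau$ and the data are rational, its move can be computed in polynomial time from $\tau$, $f$, $c$ and the current heights.*

Fix a feasible solution of $\mathsf P$, and take its stars from Fact 1. Each star $A$ plays its own game, with $J=J_A$, $f=f_A$ and $c_j=c_{i_Aj}$. When the open set is $S$, the heights are

$$h_{Aj}=(d_j(S)-c_{i_Aj})^+ .$$

Each opening is one round, and after the algorithm stops we add a last round in which all heights drop to 0. In a $\tau$-relaxed instance these heights are admissible. Indeed, for $S\ne\varnothing$, inequality (1.1) gives $d_j(S)\le\tau(d_k(S)+c_k+c_j)$, and $d_k(S)\le h_{Ak}+c_k$.

Let $w_{Aj}$ be the current move of star $A$. Define the *budgets*

$$b_{Aj}=\min\{d_j(S),c_{i_Aj}\}+w_{Aj}\le d_j(S).$$

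Their weighted total does not depend on the strategies:

$$\Phi(S)=\sum_Az_A\sum_{j\in J_A}b_{Aj}=\sum_Az_A\Bigl[\sum_{j\in J_A}\min\{d_j(S),c_{i_Aj}\}+\min\Bigl\{f_A,\sum_{j\in J_A}h_{Aj}\Bigr\}\Bigr].$$

Call a star *live* if $\sum_jh_{Aj}>f_A$, that is, if opening its facility would save its own clients more than it costs. The facility of a live star is not in $S$.

The *pruned solution* of $\mathsf P(S)$ is defined as follows. Set $y_i=1$ for $i\in S$. For $i\notin S$, let $y_i$ be the total weight of the live stars at $i$. For each star $A$, every $j\in J_A$ sends $z_A$ of its demand to the nearest facility in $S\cup\{i_A\}$ if $A$ is live, and to the nearest facility in $S$ otherwise. The next fact is immediate.

FACT 2. *The pruned solution is feasible for $\mathsf P(S)$ and has cost $\Phi(S)$. In particular, an optimal solution of $\mathsf P(S)$ has cost at most $\Phi(S)$.*

The budget *released* by a facility $i$ is

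$$\operatorname{rel}(i)=\sum_Az_A\sum_{j\in J_A}(b_{Aj}-c_{ij})^+ .$$

LEMMA 3.3. *If $(x,y)$ is feasible for $\mathsf P(S)$ and has cost at most $\Phi(S)$, then $\sum_{i\notin S}y_i\operatorname{rel}(i)\ge\sum_{i\notin S}y_if_i$.*

*Proof.* For $i\notin S$ we have $y_i(b_{Aj}-c_{ij})^+\ge x_{ij}(b_{Aj}-c_{ij})$. For $i\in S$ we have $0\ge x_{ij}(b_{Aj}-c_{ij})$. Summing, and using Fact 1,

$$\sum_{i\notin S}y_i\operatorname{rel}(i)\ \ge\ \sum_Az_A\sum_{j\in J_A}\Bigl(b_{Aj}-\sum_ic_{ij}x_{ij}\Bigr)\ =\ \Phi(S)-\sum_{i,j}c_{ij}x_{ij}\ \ge\ \sum_{i\notin S}f_iy_i .\qquad◻$$

LEMMA 3.4. *Suppose that facilities are opened one at a time, ending with a nonempty set $S$, and that star $A$ loses at most $\Lambda_A$ in its game. Then the releases of the opened facilities, each taken at the time of opening, together with the final value $\Phi(S)$, add up to at most $\sum_Az_A(c(A)+\Lambda_A)$.*

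*Proof.* Fix $A$ and $j\in J_A$, and write $c_j=c_{i_Aj}$. Suppose that opening $i$ changes the service cost of $j$ from $d$ to $d'=\min\{d,c_{ij}\}$, and its height to $h'$. We have $b_{Aj}\le d$ and $d'=\min\{d',c_j\}+h'$. Hence

$$(b_{Aj}-c_{ij})^+=(b_{Aj}-d')^+\le\bigl(\min\{d,c_j\}-\min\{d',c_j\}\bigr)+(w_{Aj}-h')^+ .$$

The last term is the loss of column $j$ in this round. The final budget is $\min\{d_j(S),c_j\}$ plus the loss in the added last round. The differences telescope, leaving $c_j$ plus the total loss of column $j$. ◻

*Proof of Theorem 1.1.* Let every star follow the strategy of Lemma 3.2. By Fact 2 and Lemma 3.3, in each iteration the conditional expectation of $f_i$ is at most that of $\operatorname{rel}(i)$. There are at most $|\mathcal F|$ openings, so the expected facility cost is at most the expected total release.

When the algorithm stops, $(x,y)$ uses only facilities in $S$. Hence $\sum_jd_j(S)\le\Phi(S)$. By Lemma 3.4, the expected total cost is at most

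$$\sum_Az_A\bigl(c(A)+\gamma f_A+(3\tau-1)e^{-\gamma}c(A)\bigr),$$

and Fact 1 gives the theorem. ◻

We end the section with the two kinds of strategy that will be needed. The first is analyzed like greedy augmentation [GK99, CG99].

LEMMA 3.5. *From finite heights with sum $M$, the player can limit the remaining loss to $\theta f+e^{-\theta}M$ for all $\theta\ge0$ simultaneously.*

*Proof.* Whenever the heights have sum $m>0$, play $w=\min\{1,f/m\}\,h$. If the sum then drops to $m'$, the loss is at most $\min\{1,f/m\}(m-m')$. The total loss is therefore at most $\int_0^M\min\{1,f/m\}\,dm$. Split this integral at $e^{-\theta}M$. ◻

A *level strategy* is given by continuous, nondecreasing, unbounded functions $g_j:[0,\infty)\to[0,\infty)$ with $\sum_jg_j(0)\le f$. The *level* $\lambda_\ell$ of round $\ell$ is the least $t\ge0$ with $\sum_j\min\{h^\ell_j,g_j(t)\}=f$, or $\infty$ if there is none. The move is $w^\ell_j=\min\{h^\ell_j,g_j(\lambda_\ell)\}$. Since heights never increase, levels never decrease.

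Suppose that such a strategy is used in rounds $0,\dots,L$. The *mark* $t_j$ of column $j$ is the least $t\ge0$ with $g_j(t)=\max_{\ell\le L}w^\ell_j$. It exists because $w_j^0\ge g_j(0)$. We number the columns $1,\dots,n$ so that $t_1\ge\dots\ge t_n$.

LEMMA 3.6. (a) *If column $j$ loses water in rounds $0,\dots,L$, then it loses at most $g_j(t_j)-h^{L+1}_j$ in these rounds.*

(b) *There is a first round $\ell(j)\le L$ with level at least $t_j$. In that round $w_k\ge g_k(t_j)$ for all $k\le j$.*

*Proof.* (a) If the first loss occurs in round $\ell$, it equals $w^\ell_j-h^{\ell+1}_j$. The later losses add up to at most $h^{\ell+1}_j-h^{L+1}_j$.

(b) Let $k\le j$, and let $\ell$ be a round with $w^\ell_k=g_k(t_k)$. Then $\lambda_\ell\ge t_k\ge t_j$, so $\ell(j)$ exists and $\ell(j)\le\ell$. Hence $h^{\ell(j)}_k\ge h^\ell_k\ge g_k(t_j)$. Also $g_k(\lambda_{\ell(j)})\ge g_k(t_j)$. ◻

## 4. Derandomization.

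The proof of Theorem 1.1 used optimality in line 2 only through Fact 2. It therefore remains valid if line 2 takes the pruned solution instead. The resulting algorithm solves no further linear programs. While some star is live, it picks a live star with probability proportional to $z_A$ and opens its facility.

A star that is not live never becomes live again. So the algorithm can also be described with exponential clocks, a device used for facility location in [ANS17]. Give each star an independent exponential time of rate $z_A$, and scan the stars once in this order. Open the facility of a star if it saves the clients of that star more than it costs.

COROLLARY 4.1. *On $\tau$-relaxed instances, this one-pass rounding of any feasible solution of $\mathsf P$ satisfies the bounds of Theorem 1.1 with respect to that solution.*

*Proof of Theorem 1.3.* Compute the least $\tau\ge1$ for which (1.1) holds. It is rational, and it suffices to treat this value because $\gamma_\tau$ increases with $\tau$. Solve $\mathsf P$, form the stars of an optimal solution, and let each star follow the strategy of Lemma 3.2 for $\gamma=\gamma_\tau$. All budgets are then computable in polynomial time.

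While some star is live, Lemma 3.3 applied to the pruned solution shows that some facility $i$ of a live star has $\operatorname{rel}(i)\ge f_i$. Open such a facility. When no star is live, $\Phi(S)=\sum_jd_j(S)$. The total cost is thus at most the total release plus $\Phi(S)$. By Lemma 3.4, this is at most $\gamma_\tau\mathsf{LP}^*$. ◻

## 5. Extensions.

We first show that no rule does better than the randomized one in the worst case. The instance is the integrality gap example of Guha & Khuller [GK99], with one facility added.

*Proof of Theorem 1.2(a).* Let $\phi=\gamma_\tau-1$ and $\epsilon>0$. Take $m^2$ facilities, and one client for each of the $M=\binom{m^2}{m}$ sets of $m$ facilities. A client has service cost 1 at the facilities in its set and $3\tau$ at the others. Each facility costs $\phi M/m$. Add a facility $i_0$ of cost $(1+\epsilon)\phi M$, with service cost 1 for every client. The instance is $\tau$-relaxed, and its optimum is at most $(1+(1+\epsilon)\phi)M$.

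If $i_0\notin S$, then every optimal solution of $\mathsf P(S)$ has $y_{i_0}=0$. Indeed, it is cheaper to add $y_{i_0}/m$ to each of the other facilities, and this gives every client the same service. So diving never opens $i_0$. If it opens $\theta m$ other facilities, with $\theta\le m-1$, its cost divided by $M$ is

$$\phi\theta+1+(3\tau-1)\prod_{k=0}^{m-1}\Bigl(1-\frac{\theta m}{m^2-k}\Bigr)\ \ge\ \phi\theta+1+(3\tau-1)\Bigl(1-\frac{\theta}{m-1}\Bigr)^m .$$

As $m\to\infty$, the right side tends to $\phi\theta+1+(3\tau-1)e^{-\theta}$, uniformly for bounded $\theta$. Large values of $\theta$ are ruled out by their facility cost alone. The limit is smallest at $\theta=\gamma_\tau$, where it equals $\gamma_\tau(1+\phi)$. Let $\epsilon\to0$. ◻

Without $i_0$, the same instances have $\mathsf{LP}^*\le(1+\phi)M$. So the integrality gap of $\mathsf P$ on $\tau$-relaxed instances is exactly $\gamma_\tau$, for every $\tau\ge1$.

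Other strategies in the filling game give further guarantees for the same algorithm. The next theorem recovers, for diving, the bounds that Young [You00] and Jain et al. [JMM+03] proved for their own algorithms. Let $H_n=1+1/2+\dots+1/n$.

THEOREM 5.1. *For every feasible solution of $\mathsf P$, the expected cost of* RANDOMIZED DIVING *is at most $H_{|\mathcal D|}\overline F+\overline C$ for arbitrary nonnegative service costs. On metric instances it is at most $\overline F+2\overline C$.*

*Proof.* Lemmas 3.3, 3.4 and 3.6 do not use (1.1) or (3.1), so it suffices to bound the loss of one star. We use a level strategy in all rounds. By Lemma 3.6(a), the loss is at most $\sum_jg_j(t_j)$.

For the first claim take $g_j(t)=t$. Lemma 3.6(b) gives $jt_j\le f$, so the loss is at most $H_nf$.

For the second claim take $g_j(t)=(t-c_j)^+$. Let $1,\dots,n'$ be the columns with $g_j(t_j)>0$; the other columns have mark 0. We may assume that $n'\ge1$. In round $\ell(j)$ we have $h_j\ge t_j-c_j$. By (3.1) with $\tau=1$, every column $k$ then has $h_k\ge t_j-c_j-2c_k$, and hence $w_k\ge t_j-c_j-2c_k$. Therefore

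$$\sum_{k\le j}(t_j-c_k)+\sum_{j<k\le n'}(t_j-c_j-2c_k)\le f .$$

Summing over $j\le n'$ gives $n'\sum_{j\le n'}t_j\le n'f+(2n'-1)\sum_{j\le n'}c_j$. So the loss $\sum_{j\le n'}(t_j-c_j)$ is at most $f+\sum_jc_j$. ◻

Chudak & Shmoys tune their algorithm to the share $\rho$ of facility cost in an optimal fractional solution. For metric instances and $\rho\le2/e$ they obtain the ratio $1+\rho\ln(2/\rho)$. Diving needs no tuning. If $0<\rho\le1-1/\gamma_\tau$, we may take $\gamma=\ln((3\tau-1)(1-\rho)/\rho)$ in Theorem 1.1, which gives the ratio

$$1+\rho\ln\frac{(3\tau-1)(1-\rho)}{\rho}.$$

For metric instances, Theorem 5.1 also gives the ratio $2-\rho$ for every $\rho$.

We have not determined whether Theorem 1.1 extends to $1\le\gamma<\gamma_\tau$. In particular, the metric rounding of [Ope26, HMM26] achieves $\overline F+(1+2/e)\overline C$, while for diving we prove only $\overline F+2\overline C$.

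## 6. Proof of Lemma 3.2.

For a height vector $h$, let $r(h)=\min_k(h_k+2c_k)$. Admissible heights satisfy

$$(r(h)-2c_j)^+\le h_j\le\tau\,r(h)+(\tau-1)c_j. \tag{6.1}$$

The two sides of (6.1) suggest the strategy. When $r(h)$ is small, the total height is small, and Lemma 3.5 applies. While $r(h)$ stays large, the bottom of every column with small $c_j$ is safe, so the player keeps extra water there.

We use the following constants:

$$T=3\tau-1,\qquad q=e^{-\gamma},\qquad\eta=\frac{qT}{2},\qquad\nu=\frac{3\eta}{2},\qquad\mu=\frac{2\tau}{T}.$$

The assumption $\gamma\ge\gamma_\tau$ says that $qT\le\gamma-1$. Note that $q\tau=\eta\mu$.

*Claim 1. The following inequalities hold:*

(a) $\nu/(\gamma-1)\le3/4\le1-q$;

(b) $e^\nu-1\le\tau/2$;

(c) $\frac32(1-s)(1-e^{-s})\le(\gamma-1)\,\mu\,\bigl(1-(1-\mu)e^s\bigr)$ *for $0\le s\le1$.*

We prove this claim at the end of the section.

**The strategy.** Let $n=|J|$, and assume first that $\sum_jc_j>0$. Define

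$$R=\frac2n\sum_jc_j,\qquad u_j=(R-2c_j)^+,\qquad p_j=\tau R+(\tau-1)c_j,\qquad U=\sum_ju_j,\qquad V=\sum_jp_j .$$

Since $R$ is the average of the numbers $2c_j$, we have

$$U=\sum_j(2c_j-R)^+,\qquad V=T\sum_jc_j=\frac{TnR}{2},\qquad p_j\ge\tau R=\frac{\mu V}{n}. \tag{6.2}$$

Our goal is thus a loss of at most $\gamma f+qV$. Let

$$a=\min\Bigl\{\frac{\nu}{\gamma-1},\frac fU\Bigr\},\qquad B=f-aU\ge0,\qquad g_j(t)=au_j+tp_j ,$$

where $f/U$ is read as $\infty$ if $U=0$.

*Phase 1* consists of the rounds $\ell=0,\dots,L$ in which $r(h^\ell)>R$. In these rounds the player uses the level strategy given by the $g_j$. *Phase 2* starts from the heights $\widehat h=h^{L+1}$, and uses the strategy of Lemma 3.5. Phase 1 does end, since $r(0)\le R$. By (6.1), $h_j\ge u_j$ throughout Phase 1, and $\widehat h_j\le p_j$.

For $\gamma=\gamma_\tau$ we have $\nu/(\gamma-1)=3/4$. Each move is then found from the current heights by solving one piecewise linear equation with rational coefficients. This proves the computational statement.

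If all $c_j$ are 0, use the strategy for $c_j=\epsilon$, for which the heights are still admissible. That strategy does not depend on $\epsilon>0$: it fills all columns to a common level while $\min_jh_j>0$, and then starts Phase 2. So its bound holds with $\epsilon=0$.

**The marks.** Let $t_j$ be the marks of Phase 1, and let $t^*$ be the largest. Call column $j$ *cut* if $\widehat h_j\le g_j(t_j)$, and *intact* otherwise.

By Lemma 3.6(a), a cut column loses at most $g_j(t_j)-\widehat h_j$ in Phase 1. It therefore loses at most $g_j(t_j)$ in the whole game.

An intact column loses nothing in Phase 1. It has $w^L_j\le g_j(t_j)<h^L_j$, so $w^L_j=g_j(\lambda_L)$ and $t_j\ge\lambda_L$. No mark exceeds $\lambda_L$, so $t_j=t^*$. Moreover $t_jp_j<\widehat h_j\le p_j$. Thus intact columns exist only if $t^*<1$.

Number the columns so that $t_1\ge\dots\ge t_n$, with the intact columns first. Define

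$$\varphi_k=\begin{cases}(t^*R-2c_k)^+&\text{if }t^*\ge1,\\ au_k&\text{if }t^*<1,\end{cases}\qquad\qquad\psi_k=\varphi_k-au_k\ge0 .$$

*Claim 2. For every column $j$, we have $\psi_j\le t_jp_j$ and $\ t_j\sum_{k\le j}p_k+\sum_{k>j}\psi_k\le B$.*

*Proof of Claim 2.* We first show that $h^\ell_k\ge\varphi_k$ for all $k$ and all $\ell\le\ell(1)$. If $t^*<1$, this follows from $h^\ell_k\ge u_k$. If $t^*\ge1$, then Lemma 3.6(b) gives

$$h^\ell_1\ge t^*p_1\ge\tau t^*R+(\tau-1)c_1 .$$

The upper bound in (6.1) then yields $r(h^\ell)\ge t^*R$, and the lower bound yields $h^\ell_k\ge\varphi_k$.

In both cases we also have $g_k(t^*)\ge\varphi_k$. Hence $g_k(t_k)\ge w^{\ell(1)}_k\ge\varphi_k$, which is the first assertion.

Now consider round $\ell(j)\le\ell(1)$. For $k\le j$, we have $w_k\ge g_k(t_j)$ by Lemma 3.6(b). For $k>j$, we have $h_k\ge\varphi_k$ and $g_k(\lambda_{\ell(j)})\ge g_k(t_k)\ge\varphi_k$, so $w_k\ge\varphi_k$. The total amount of water is at most $f$. Subtracting $aU$ gives the second assertion. ◻

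Partition $(0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $p_j/V$. By (6.2), each has length at least $\mu/n$. Let $t(\xi)=t_j$ for $\xi\in I_j$, and let $X_j$ be uniformly distributed on $I_j$. For $\xi\in I_j$ we have $\xi V=\sum_{k\le j}p_k-p_j\mathsf{Prob}\{X_j>\xi\}$. The two parts of Claim 2 therefore give

$$\xi\,V\,t(\xi)+\sum_k\psi_k\,\mathsf{Prob}\{X_k>\xi\}\le B\qquad(0<\xi\le1). \tag{6.3}$$

We distinguish three cases.

*Case 1: $t^*\ge1$.* All columns are cut, so the loss is at most $aU+V\int_0^1t(\xi)\,d\xi$. If $B$ were 0, all levels in Phase 1 would be 0. Hence $B>0$, and so $(\gamma-1)a=\nu$.

Put $\delta=(t^*-1)R\ge0$ and $\theta_k=(\ln(X_k/q))^+$. On $(0,q]$ we use $t(\xi)\le t^*$, noting that $qVt^*=qV+\eta n\delta$. On $(q,1]$ we divide (6.3) by $\xi$ and integrate. Since $aU+\gamma B=\gamma f-\nu U$, the loss is at most

$$\gamma f+qV-\nu U+\eta n\delta-\sum_k\psi_k\,\mathsf E[\theta_k]. \tag{6.4}$$

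Next, $\psi_k\ge\varphi_k-u_k\ge\delta-(2c_k-R)^+$ and $\psi_k\ge0$. Consequently

$$\psi_k\theta_k\ \ge\ \psi_k\min\{\nu,\theta_k\}\ \ge\ \delta\min\{\nu,\theta_k\}-\nu(2c_k-R)^+ .$$

By (6.2), the last terms sum to $\nu U$. So (6.4) is at most

$$\gamma f+qV+\delta\Bigl(\eta n-\sum_k\mathsf E[\min\{\nu,\theta_k\}]\Bigr).$$

The intervals $I_k$ are disjoint, and each $X_k$ has density at most $n/\mu$. Therefore

$$\sum_k\mathsf E[(\nu-\theta_k)^+]\le\frac n\mu\int_0^\infty\bigl(\nu-(\ln(\xi/q))^+\bigr)^+d\xi=\frac{nq}{\mu}(e^\nu-1)=\frac{n\eta}{\tau}(e^\nu-1)\le\frac{n\eta}2,$$

where the last step is Claim 1(b). Thus $\sum_k\mathsf E[\min\{\nu,\theta_k\}]\ge n\nu-n\eta/2=n\eta$, and the loss is at most $\gamma f+qV$.

In the remaining cases $t^*<1$. Let $(0,\pi]$ be the union of the intervals of the intact columns.

*Case 2: $t^*<1$ and $\pi\le q$.* An intact column loses at most $\widehat h_j\le p_j$. A cut column loses at most $au_j+t_jp_j$, where $t_j<1$. Using (6.3) on $(q,1]$, the loss is at most

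$$aU+qV+\int_q^1\frac B\xi\,d\xi=aU+qV+\gamma B\le\gamma f+qV .$$

*Case 3: $t^*<1$ and $\pi>q$.* Put $s=\ln(1/\pi)\in[0,\gamma)$ and $\delta=R-r(\widehat h)\ge0$. By (6.1),

$$u_j-\delta\le\widehat h_j\le p_j-\tau\delta .$$

Let $n_c$ and $n_i$ be the numbers of cut and intact columns. Integrating (6.3) over $(\pi,1]$ shows that Phase 1 loses at most $sB+\sum_{j\text{ cut}}(au_j-\widehat h_j)$. By Lemma 3.5 with $\theta=\gamma-s$, Phase 2 loses at most

$$(\gamma-s)f+qe^s\Bigl(\pi V-\tau\delta n_i+\sum_{j\text{ cut}}\widehat h_j\Bigr).$$

Adding the two bounds, and using $sB\le sf-sa\sum_{j\text{ cut}}u_j$, the total loss exceeds $\gamma f+qV$ by at most

$$\sum_{j\text{ cut}}\bigl[a(1-s)u_j-(1-qe^s)\widehat h_j\bigr]-qe^s\tau\delta\,n_i. \tag{6.5}$$

If $s\ge1$, no term of (6.5) is positive, because $qe^s\le1$. So let $s<1$. The function $1-qe^s$ is concave, and it is nonnegative at $s=1$. Hence $1-qe^s\ge(1-q)(1-s)\ge a(1-s)$, by Claim 1(a). Each bracket in (6.5) is therefore at most $a(1-s)(u_j-\widehat h_j)\le a(1-s)\delta$.

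The intervals of the cut columns have total length $1-e^{-s}$. Thus $n_c\le n(1-e^{-s})/\mu$ and $n_i=n-n_c\ge n(\mu-1+e^{-s})/\mu$. Using $q\tau=\eta\mu$, we see that (6.5) is at most

$$\frac{n\delta}{\mu}\Bigl[a(1-s)(1-e^{-s})-\eta\mu\bigl(1-(1-\mu)e^s\bigr)\Bigr].$$

Since $a\le3\eta/(2(\gamma-1))$, Claim 1(c) shows that this is at most 0.

It remains to prove the numerical inequalities.

*Proof of Claim 1.* (a) We have $\nu=\frac34qT\le\frac34(\gamma-1)$. Also $\gamma\ge\gamma_1>\ln4$, because $\ln4<1+2/4$. So $q<1/4$.

(b) Let $\phi=\gamma_\tau-1$, so that $T=\phi e^{\phi+1}$ and $\nu\le3\phi/4$. Since $6(1+\tau/2)=7+T$, it suffices to show that

$$7+\phi e^{\phi+1}-6e^{3\phi/4}\ge0 .$$

As a power series in $\phi$, the left side begins with $1+(e-\frac92)\phi+(e-\frac{27}{16})\phi^2$. For $k\ge3$, the coefficient of $\phi^k$ is $(ek-6(3/4)^k)/k!>0$. The series is therefore at least $1-2\phi+\phi^2\ge0$.

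(c) Let $m=(1-s)(1-e^{-s})$. From $e^{-s}\ge(2-s)/(2+s)$ we get $m\le2s(1-s)/(2+s)$. Since $9s^2-8s+2>0$, this gives $m\le2/9$. For $s\in[0,1]$ we have $e^s\le1+s+s^2$ and $(2+s)^2\ge9s$, so

$$1-\frac{e^s}3\ \ge\ \frac{(1-s)(2+s)}3\ \ge\ \frac{3s(1-s)}{2+s}\ \ge\ \frac32m .$$

Now $\mu=\frac23(1+1/T)$ and $1-\mu=\frac13(1-2/T)$, with $T\ge2$. Therefore

$$1-(1-\mu)e^s=\frac2T+\Bigl(1-\frac2T\Bigr)\Bigl(1-\frac{e^s}3\Bigr)\ge\frac9Tm+\Bigl(1-\frac2T\Bigr)\frac32m=\frac32\Bigl(1+\frac4T\Bigr)m .$$

Using $(\gamma-1)/T\ge e^{-\gamma}$, the right side of (c) is at least

$$(\gamma-1)\Bigl(1+\frac1T\Bigr)\Bigl(1+\frac4T\Bigr)m\ \ge\ (\gamma-1+5e^{-\gamma})\,m\ \ge\ (\ln5)\,m\ \ge\ \frac32m .$$

This proves Claim 1, and with it Lemma 3.2. ◻

## REFERENCES

[ANS17] H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. *ACM Transactions on Algorithms 13*, 2017.

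[BA10] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput. 39*, 2212–2231, 2010.

[Bal65] M.L. Balinski. Integer programming: methods, uses, computation. *Management Science 12*, 253–313, 1965.

[BCF+26] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M.R. Pittu, M. Stouras, O. Svensson, and L. Vogl. A better-than-2 approximation for $k$-median, Part I: The power of general bids. arXiv:2610.18144, 2026.

[Ber06] T. Berthold. *Primal Heuristics for Mixed Integer Programs.* Diploma thesis, Technische Universität Berlin, 2006.

[BGH+26a] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[BGH+26b] J. Byrka, Y. Guo, Y.S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

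[BGRS13] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM 60*, 2013.

[CG99] M. Charikar and S. Guha. Improved combinatorial algorithms for the facility location and $k$-median problems. In *Proceedings of the 40th Annual IEEE Symposium on Foundations of Computer Science*, pages 378–388, 1999.

[CS03] F.A. Chudak and D.B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput. 33*, 1–25, 2003.

[FMMP15] C.G. Fernandes, L.A.A. Meira, F.K. Miyazawa, and L.L.C. Pedrosa. A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. *Math. Programming 153*, 655–685, 2015. arXiv:1111.1672.

[GK99] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms 31*, 228–248, 1999.

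[HMM26] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[JMM+03] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V.V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM 50*, 795–824, 2003.

[Li13] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation 222*, 45–58, 2013.

[Ope26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[STA97] D.B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, pages 265–274, 1997.

[You00] N.E. Young. $K$-medians, facility location, and the Chernoff–Wald bound. In *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 86–95, 2000.
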